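\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\R{\mathbb{R}}
\def\V{\mathcal{V}}
\def\N{\mathcal{N}}

\begin{document}
\title{Coordinatewise rates for high-dimensional nonconvex lasso-type $M$-estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $\ell_1$-penalized $M$-estimators with a Lipschitz, possibly nonconvex and nonsmooth, loss on an unrestricted domain. Their $\ell_1$-error is known to be of order $s_0r_n$, where $s_0$ is the sparsity and $r_n=\sqrt{\log(nd)/n}$. We first lower this to the minimax order $s_0\sqrt{\log(ed/s_0)/n}$. We then show that, when the true risk is smooth and its inverse Hessian has bounded row sums, every coordinate is estimated at the rate $r_n+(s_0r_n^2)^{1/(2-\alpha)}$. The index $\alpha\in(0,1]$ measures the mean oscillation of the slope of the loss, and the exponent is optimal for each $\alpha$. The usual robust losses, including those with kinks, have $\alpha=1$. For them, the sup-norm error is of order $r_n$ whenever $s_0r_n$ is bounded.
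\end{abstract}

\noindent{\large MSC 2020 subject classifications:} Primary 62F12; 62J07.

\noindent{\large Key Words:} Lasso; Nonconvexity; Nonsmooth loss; Sup-norm rate; Support recovery.

\section{Introduction}

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent copies of $Z=(X,Y)\in\R^d\times\R$. Given a loss $\ell\ge0$, the \textit{true risk} and the \textit{empirical risk} are
$$R(\theta)=E[\ell(X^\top\theta,Y)],\qquad \widehat R(\theta)=\frac1n\sum_{i=1}^n\ell(X_i^\top\theta,Y_i).$$
The target is the minimizer $\theta_0$ of $R$, which has $s_0\ge1$ nonzero coordinates. The dimension $d$ may be much larger than $n$, and the loss and the law of $Z$ may change with $n$. The estimator is
\begin{equation}\label{est}
\widehat\theta\in\argmin_{\theta\in\R^d}F(\theta),\qquad F(\theta)=\widehat R(\theta)+\lambda_n|\theta|_1 .
\end{equation}

Write $r_n=\sqrt{\log(nd)/n}$. Beyhum and Portier (2022) proved that $|\widehat\theta-\theta_0|_1=O_P(s_0r_n)$ without convexity and without restricting the domain. Their bound does not say how the error is shared among the coordinates: it allows a single coefficient to be wrong by $s_0r_n$. Accordingly, they leave variable selection as an open question.

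Finer results are available under convexity or smoothness. Bellec et al.\ (2018) replaced $\log(nd)$ by the minimax factor $\log(ed/s_0)$ for least squares, and Bellec and Kuchibhotla (2019) covered the logistic loss. Sup-norm bounds and support recovery for least squares are due to Lounici (2008) and Wainwright (2009), among others. Li et al.\ (2015) obtained support recovery for convex, three times differentiable losses. For nonconvex losses, Loh (2017), Loh and Wainwright (2017) and Mei et al.\ (2018) analysed stationary points, using second-order regularity of the loss and a bounded domain.

A kink in the loss has been costly even in the convex case. For quantile regression, the linear expansion of Bradic and Kolar (2017) has a remainder of order $(s_0/n)^{3/4}$ up to logarithms, which is negligible only if $s_0^3\ll n$. Cubic conditions also appear in Belloni et al.\ (2015) and Jacobson et al.\ (2026). We know of no coordinatewise theory for \eqref{est} with a loss that is neither convex nor smooth.

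This paper provides one. Its contributions are the following.
\begin{enumerate}[(i)]
\item (minimax rate) For the bounded Lipschitz losses of Beyhum and Portier, the $\ell_1$-rate improves to $s_0\sqrt{\log(ed/s_0)/n}$, and their uniform convergence condition is removed (Theorem \ref{th1}).
\item (coordinatewise rate) Suppose that $R$ is smooth and that the slope of the loss has mean oscillation of order $h^\alpha$ on intervals of length $h$. Then the sup-norm error is of order
\begin{equation}\label{rate}
r_n+(s_0r_n^2)^{1/(2-\alpha)},
\end{equation}
provided the inverse Hessian has bounded row sums (Theorem \ref{th3}). This is our main result. For $\alpha=1$, which allows kinks, it gives the rate $r_n$ in the whole regime $s_0r_n\to0$ of Beyhum and Portier. It also gives support recovery there, under incoherence. It covers the global minimizer and all stationary points in a fixed neighbourhood of $\theta_0$.
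\item (optimality) The rate \eqref{rate} is attained up to constants for $\alpha=1$, and up to logarithms for $\alpha<1$ (Theorem \ref{th4}). Hence, up to logarithms, $s_0\asymp n^{\alpha/2}$ is the exact limit for estimating all coordinates at the rate $r_n$.
\end{enumerate}

The difficulty in (ii) is to control the centred empirical gradient at $\widehat\theta$. Uniform bounds lead to the cubic condition. Leave-one-out arguments (Bousquet and Elisseeff, 2002; Chen et al., 2022) need a stable estimator, whereas $\widehat\theta$ may jump between local minima. We replace $\widehat\theta$, in the proof only, by a Gibbs distribution built from the slopes of $F$. This distribution is stable by construction and is concentrated near $\widehat\theta$. It is a variant of the exponential mechanism of McSherry and Talwar (2007). That such mechanisms generalize well is an idea of Dwork et al.\ (2015), and Asi et al.\ (2023) and Hopkins et al.\ (2023) use them to approximate robust estimators.\\

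\textbf{Outline.} Section \ref{sec.hl} contains the general theorems, Section \ref{sec.suff} gives ways to check their assumptions, and Section \ref{sec.app} treats examples. Section \ref{sec.ccl} concludes. All proofs are in the Appendix.\\

\textbf{Notations.} We take $n\ge3$. The $\ell_q$-norm is $|\cdot|_q$, and $|\cdot|_0$ counts nonzero coordinates. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\infty$ is the largest absolute row sum. The support of $\theta_0$ is $J$, and $\widehat\Delta=\widehat R-R$. The assumptions involve constants $K\ge1$ and $\rho,\eta,\alpha\in(0,1]$. The letters $c,C,A$ denote positive constants that depend only on these. The constant $A$ is always chosen last and large enough, so that $c$ and $C$ do not depend on it. Results of Beyhum and Portier (2022) are numbered as in their April 2022 preprint.

\section{High-level results}\label{sec.hl}

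\subsection{Rate of convergence in $\ell_1$ and $\ell_2$}

\begin{Assumption}\label{as1}\
\begin{itemize}
\item[(i)] The function $\ell(\cdot,y)$ is $1$-Lipschitz for all $y$, $R(\theta_0)\le K$, and each coordinate $X^{(j)}$ of $X$ satisfies $E[\exp\{(X^{(j)}/K)^2\}]\le2$.
\item[(ii)] For all $\theta$, $R(\theta)-R(\theta_0)\ge\rho\,(|\theta-\theta_0|_2^2\wedge1)$.
\end{itemize}
\end{Assumption}
Any other Lipschitz constant is handled by rescaling $\ell$ and $\lambda_n$. Part (i) is weaker than Assumption 5 of Beyhum and Portier. Part (ii) merges their identification and curvature conditions.

\begin{Theorem}\label{th1}
Let Assumption \ref{as1} hold and let $\lambda_n|\theta_0|_1\vee s_0\lambda_n^2\le1/A$. Suppose that either
\begin{itemize}
\item[(a)] $\lambda_n\ge A\sqrt{\log(ed)/n}$, or
\item[(b)] $\ell\le K$ and $\lambda_n\ge A\sqrt{\log(ed/s_0)/n}$.
\end{itemize}
Then, with probability at least $1-Ce^{-cn\lambda_n^2}$, every solution of \eqref{est} satisfies
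$$\lambda_n|\widehat\theta-\theta_0|_1+\rho|\widehat\theta-\theta_0|_2^2\le 17s_0\lambda_n^2/\rho .$$
\end{Theorem}

Case (b) gives the minimax orders of sparse linear regression in both norms (Bellec et al., 2018). We do not assume that $\widehat R$ converges uniformly on an $\ell_1$-ball of radius $1/\lambda_n$. Proposition 3 of Beyhum and Portier verifies that property on $\R^d$ only when $\log(d)/(n\lambda_n^2)\to0$, which for $\lambda_n\asymp r_n$ means $\log d=o(\log n)$.

\subsection{Expansion of the gradient}

The coordinatewise results need two more assumptions. The first asks for smoothness of the true risk only.

\begin{Assumption}\label{as2}\
\begin{itemize}
\item[(i)] For all unit vectors $v$, $E[\exp\{(v^\top X/K)^2\}]\le2$.
\item[(ii)] On $\V=\{\theta:|\theta-\theta_0|_2<\eta\}$, the risk $R$ is twice differentiable, $\rho I\preceq\nabla^2R(\theta)\preceq KI$ and $\|\nabla^2R(\theta)-H\|\le K|\theta-\theta_0|_2$, where $H=\nabla^2R(\theta_0)$.
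\end{itemize}
\end{Assumption}

For an open interval $I$, let $\omega(I,y)\in[0,2]$ be the diameter of the set of slopes
$$\left\{\frac{\ell(t',y)-\ell(t,y)}{t'-t}:\ t,t'\in I,\ t\ne t'\right\}.$$
Write $\omega_{\theta,\theta',h}=\omega(I,Y)$ for $I=(X^\top\theta\wedge X^\top\theta'-h,\ X^\top\theta\vee X^\top\theta'+h)$.

\begin{Assumption}\label{as3}
For all $\theta,\theta'\in\V$, $h\in(0,1]$ and $|v|_2\le1$,
$$E\big[\omega_{\theta,\theta',h}\,e^{|v^\top X|}\big]\le K(|\theta-\theta'|_2+h)^\alpha .$$
\end{Assumption}
This is a condition in mean, so the slope may jump in either direction even when $\alpha=1$. The limiting case $\alpha=0$ puts no restriction on a Lipschitz loss.

Let $\partial\ell(t,y)$ be the Clarke subdifferential of $\ell(\cdot,y)$, that is, the interval between the lower and upper limits of the slopes near $t$. Define
$$\mathcal G(\theta)=\Big\{\frac1n\sum_{i=1}^n\psi_iX_i:\ \psi_i\in\partial\ell(X_i^\top\theta,Y_i)\Big\}.$$
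We call $(\tilde\theta,\tilde G)$ a \textit{stationary pair}, and $\tilde\theta$ a \textit{stationary point}, if $\tilde G\in\mathcal G(\tilde\theta)$ and $-\tilde G/\lambda_n$ is a subgradient of $|\cdot|_1$ at $\tilde\theta$. Local minimizers of $F$ are stationary, by the Fermat, sum and chain rules (Clarke, 1983, Section 2.3). We also fix the selection
$$\psi_\theta(Z)=\limsup_{k\to\infty}k\{\ell(X^\top\theta+1/k,Y)-\ell(X^\top\theta,Y)\},\qquad G_\theta=\frac1n\sum_{i=1}^n\psi_\theta(Z_i)X_i ,$$
so that $G_\theta\in\mathcal G(\theta)$. Finally, set
$$\delta_n=(s_0\lambda_nr_n)^{1/(2-\alpha)}.$$

\begin{Theorem}\label{th2}
Let Assumptions \ref{as1}--\ref{as3} hold, with $\lambda_n\ge Ar_n$ and $s_0\lambda_n^2\le1/A$.
\begin{itemize}
\item[(i)] The following holds with probability at least $1-C(nd)^{-4}$. The set $\V$ contains stationary points, any two of them are within $C\delta_n$ in $\ell_2$-norm, and each satisfies
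$$|\tilde\theta|_0\le Cs_0,\qquad|\tilde\theta-\theta_0|_2\le C\sqrt{s_0}\lambda_n .$$
If $\lambda_n|\theta_0|_1\le1/A$, they include all solutions of \eqref{est}.
\item[(ii)] Fix a unit vector $a$ and $1\le t\le4\log(nd)$. With probability at least $1-Ce^{-t}$, every stationary pair with $\tilde\theta\in\V$ satisfies
$$\big|a^\top\{\tilde G-\nabla R(\tilde\theta)-G_{\theta_0}\}\big|\le C\big\{\delta_n+\delta_n^{1/2}(t/n)^{1/4}\big\}.$$
\end{itemize}
\end{Theorem}

For $\alpha=1$ and $\lambda_n\asymp r_n$, the bound in (ii) is $o(r_n)$ as soon as $s_0r_n\to0$. A uniform bound over sparse vectors gives $(s_0r_n^2)^{3/4}$ instead, which is $o(r_n)$ only if $s_0^3r_n^2\to0$.

\subsection{Rate of convergence in sup norm}

\begin{Theorem}\label{th3}
Let Assumptions \ref{as1}--\ref{as3} hold, with $\lambda_n\ge Ar_n$ and $s_0\lambda_n^2\le1/A$. There is a constant $C_*$, depending only on $K,\rho,\eta,\alpha$, such that the following holds with probability at least $1-C(nd)^{-3}$. With
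$$e_n=C_*\big\{r_n+(s_0\lambda_n^2)^{1/(2-\alpha)}\big\},$$
every stationary point $\tilde\theta\in\V$ satisfies
$$|H(\tilde\theta-\theta_0)|_\infty\le\lambda_n+e_n,\qquad|\tilde\theta-\theta_0|_\infty\le\|H^{-1}\|_\infty\lambda_n+e_n .$$
If moreover $\|H_{J^cJ}H_{JJ}^{-1}\|_\infty\le1-\nu$ and $e_n\le\nu\lambda_n/2$ for some $\nu\in(0,1]$, then
$$\tilde\theta_{J^c}=0,\qquad|\tilde\theta-\theta_0|_\infty\le2\|H_{JJ}^{-1}\|_\infty\lambda_n .$$
If $\lambda_n|\theta_0|_1\le1/A$, these conclusions apply to every solution of \eqref{est}.
\end{Theorem}

Take $\lambda_n\asymp r_n$ and $\|H^{-1}\|_\infty=O(1)$. We obtain \eqref{rate}, which is of order $r_n$ when $s_0r_n^\alpha=O(1)$. Since the error has $O(s_0)$ nonzero coordinates, we then have
$$|\widehat\theta-\theta_0|_q=O_P(s_0^{1/q}r_n),\qquad1\le q\le\infty .$$
The rate of Beyhum and Portier is the case $q=1$, the weakest of these statements. In the second part of the theorem, all signs are recovered once $\min_{j\in J}|\theta_{0j}|>2\|H_{JJ}^{-1}\|_\infty\lambda_n$.

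\subsection{Optimality}

\begin{Theorem}\label{th4}
In each case below, there is a model satisfying Assumptions \ref{as1}--\ref{as3} with numerical $K,\rho,\eta$, in which $\ell$ is bounded, $|X|_\infty\le1$, $H$ is a multiple of the identity and $\theta_{01}=0$, and for which the stated bounds hold.
\begin{itemize}
\item[(i)] Let $\alpha=1$, $s_0<d$, $\lambda_n\ge Ar_n$ and $s_0\lambda_n^2\le1/A$. Then $\lambda_n|\theta_0|_1\le1/A$ and, with probability at least $1-C(nd)^{-4}$,
$$|\widehat\theta-\theta_0|_\infty\ge c(\lambda_n+s_0\lambda_n^2),\qquad|\widehat\theta_1|\ge cs_0\lambda_n^2-C\lambda_n .$$
\item[(ii)] Let $0\le\alpha<1$, $\alpha/2<\beta<1$, $s_0=\lfloor n^\beta\rfloor$, $d=s_0+1$ and $\lambda_n=Ar_n$. Then $\lambda_n|\theta_0|_1\to0$ and, with probability tending to one,
$$|\widehat\theta_1|\ge\Big(\frac{s_0}{2n\log^8n}\Big)^{1/(2-\alpha)}.$$
\end{itemize}
\end{Theorem}

Beyond the threshold, the estimator therefore selects an irrelevant variable even though $H$ is diagonal. The case $\alpha=0$ shows that Assumption \ref{as3} cannot be dropped: with a merely Lipschitz loss, one coordinate can carry the whole $\ell_2$-error, up to logarithms.

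\section{Sufficient conditions}\label{sec.suff}

In this section, Assumptions \ref{as1}(i) and \ref{as2}(i) are in force, and $\bar\ell(t,x)=E[\ell(t,Y)|X=x]$. The constants in each conclusion depend only on those in the hypotheses.

\subsection{Conditions on the true risk}

\begin{Proposition}\label{p1}
Suppose that, for all $x$, the second derivative of $\bar\ell(\cdot,x)$ is bounded by $K$ and is $K$-Lipschitz. Suppose also that
$$\bar\ell(x^\top\theta_0+t,x)-\bar\ell(x^\top\theta_0,x)\ge w(x)(t^2\wedge1),\qquad t\in\R,$$
where $0\le w\le K$ and $E[w(X)XX^\top]\succeq\rho I$. Then Assumptions \ref{as1} and \ref{as2} hold.
\end{Proposition}

\subsection{Conditions on the loss}

\begin{Proposition}\label{p2}
Assumption \ref{as3} holds if $\ell(\cdot,y)$ has an $\alpha$-H\"older derivative, uniformly in $y$. It holds with $\alpha=1$ in each of the following cases:
\begin{itemize}
\item[(i)] $\ell(t,y)=q(y-t)$, the almost everywhere derivative $q'$ has total variation at most $K$, and $Y$ has a conditional density given $X$ that is bounded by $K$;
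\item[(ii)] $\ell(\cdot,y)$ is convex and $\bar\ell(\cdot,x)$ has a $K$-Lipschitz derivative.
\end{itemize}
\end{Proposition}

By (ii), when the conditional risk is smooth, the slower rates for $\alpha<1$ are specific to nonconvex losses.

\section{Applications}\label{sec.app}

\subsection{General regression setup}

We suppose that Assumption \ref{as2}(i) holds and that $\Sigma=E[XX^\top]\succeq\rho I$. The covariates need not be bounded or centred. We take $\lambda_n=Ar_n$, with $A$ large depending on the model, and assume
$$r_n\to0,\qquad r_n|\theta_0|_1\to0,\qquad s_0r_n=O(1).$$
In each example, Assumptions \ref{as1}--\ref{as3} hold with $\alpha=1$, so that
\begin{equation}\label{concl}
|\widehat\theta|_0=O_P(s_0),\qquad|\widehat\theta-\theta_0|_\infty=O_P\Big(\|H^{-1}\|_\infty\sqrt{\frac{\log(nd)}n}\Big).
\end{equation}

\subsection{Robust regression}

Let $Y=X^\top\theta_0+\epsilon$ with $\epsilon$ independent of $X$, and let $\ell(t,y)=q(y-t)$ with $q\ge0$ Lipschitz. Neither $q$ nor the law of $\epsilon$ depends on $n$. Put $\bar q(t)=E[q(\epsilon-t)]$.

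\begin{Proposition}\label{p3}
Suppose that $\bar q$ is finite and $\bar q(t)-\bar q(0)\ge\rho(t^2\wedge1)$. Suppose that either $q''$ is bounded and Lipschitz, or $q'$ has bounded variation and $\epsilon$ has a bounded Lipschitz density. Then \eqref{concl} holds with $H=\bar q''(0)\Sigma$.
\end{Proposition}

The first alternative includes the Tukey and Cauchy losses. The second includes the truncated losses $t^2\wedge1$ and $|t|\wedge1$, which are neither convex nor differentiable.

\subsection{Binary classification and nonlinear least squares}

Let $|Y|\le K$, $E[Y|X]=\sigma(X^\top\theta_0)$ and $\ell(t,y)=(y-\sigma(t))^2$, for a fixed link $\sigma$. Binary classification is the case $Y\in\{0,1\}$.

\begin{Proposition}\label{p4}
If $\sigma$ and its first three derivatives are bounded, $\sigma'>0$ and $|\theta_0|_2\le K$, then \eqref{concl} holds.
\end{Proposition}

\section{Conclusion}\label{sec.ccl}

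Roughness of a nonconvex loss does not affect the $\ell_1$ and $\ell_2$ rates, but it determines the sup-norm rate. Some questions remain. For $\alpha<1$, our bounds differ by a power of $\log n$. Our results concern single-index, uniformly Lipschitz losses, so they do not cover the abstract risks of Beyhum and Portier or their example of nonlinear least squares with Gaussian errors. Finally, we have not studied how to compute a stationary point in $\V$.

\appendix
\section{Technical reminders}

Throughout the Appendix, we write $s,\lambda,\delta$ for $s_0,\lambda_n,\delta_n$.

\subsection{Symmetrization and contraction}
Let $\zeta_i$ be independent Rademacher variables, independent of the sample. Let $\Psi$ be convex and nondecreasing on $\R_+$, and let $f(\cdot,z)$ be $1$-Lipschitz with $f(0,z)=0$. Put $f_i(w)=f(X_i^\top w,Z_i)$. For suprema over a bounded set of $w$, Lemma 6.3 and Theorem 4.12 of Ledoux and Talagrand (1991) give
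\begin{align}
E\Psi\Big(\sup_w\Big|\sum_i\{f_i(w)-Ef_i(w)\}\Big|\Big)&\le E\Psi\Big(2\sup_w\Big|\sum_i\zeta_if_i(w)\Big|\Big)\notag\\
&\le E\Psi\Big(4\sup_w\Big|\sum_i\zeta_iX_i^\top w\Big|\Big).\label{contr}
\end{align}

\subsection{A deviation bound}
Under Assumption \ref{as2}(i), let $|f(Z)|\le w(Z)|v^\top X|$, where $|v|_2\le1$, $0\le w\le2$ and $E[w(Z)e^{|v^\top X|}]\le\sigma^2$. Then $f(Z)$ is sub-Gaussian, and $E|f(Z)|^k\le2^{k-1}k!\,\sigma^2$ for $k\ge2$. The sub-Gaussian and Bernstein inequalities (Boucheron et al., 2013, Section 2.3 and Theorem 2.10) give, with probability at least $1-4e^{-x}$,
\begin{equation}\label{bern}
\Big|\frac1n\sum_if(Z_i)-Ef(Z)\Big|\le C\min\Big\{\sqrt{\frac xn},\ \sigma\sqrt{\frac xn}+\frac xn\Big\}.
\end{equation}

\section{Proof of the results of Section \ref{sec.hl}}

\subsection{Proof of Theorem \ref{th1}}

The next lemma averages the largest noise coordinates, as in Bellec et al.\ (2018).

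\begin{Lemma}\label{l1}
Fix $\theta\in\R^d$, $b>0$ and an integer $m\ge1$. Let $S$ be the supremum of $|\widehat\Delta(\theta+w)-\widehat\Delta(\theta)|$ over $|w|_1\vee\sqrt m|w|_2\le b$. Then, for $x>0$,
$$P(S>xb)\le\frac{d/m}{e^{cnx^2}-1},\qquad E[S]\le Cb\sqrt{\frac{\log(1+d/m)}n}.$$
\end{Lemma}
\begin{proof}
Let $\xi=n^{-1}\sum_i\zeta_iX_i$, and let $I$ index its $m\wedge d$ largest coordinates in absolute value. For admissible $w$,
$$|\xi^\top w|\le|\xi_I|_2|w|_2+|\xi_{I^c}|_\infty|w|_1\le2b|\xi_I|_2/\sqrt m .$$
By \eqref{contr} and the convexity of $e^x-1$,
$$E\big[e^{cnS^2/b^2}-1\big]\le\frac1m\sum_{j=1}^dE\big[e^{64cn\xi_j^2}-1\big].$$
Each $\sqrt n\xi_j$ is sub-Gaussian, so the right side is at most $d/m$ for $c$ small. Markov's and Jensen's inequalities conclude the proof.
\end{proof}

\noindent\textit{Local step.} Put $N(u)=|\widehat\Delta(\theta_0+u)-\widehat\Delta(\theta_0)|$ and $Q(u)=\lambda|u|_1+\rho|u|_2^2$. If $Q(u)\le m\lambda^2$, then $|u|_1\vee\sqrt m|u|_2\le m\lambda/\sqrt\rho$. Apply Lemma \ref{l1} with $b=m\lambda/\sqrt\rho$, $x=\sqrt\rho\lambda/4$ and $m=2^ks$, for all $k\ge0$. The failure probabilities sum to at most $(2d/s)/(e^{cn\lambda^2}-1)\le Ce^{-cn\lambda^2/2}$. Outside this event, choosing the smallest admissible $k$ gives
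\begin{equation}\label{local}
N(u)\le Q(u)/2+s\lambda^2/4\qquad\text{for all }u\in\R^d .
\end{equation}
Note that $|\theta_0+u|_1-|\theta_0|_1\ge|u|_1-2\sqrt s|u|_2$. Hence, if $F(\theta_0+u)\le F(\theta_0)$ and $|u|_2\le1$,
$$Q(u)\le2\lambda\sqrt s|u|_2+N(u)\le\tfrac34Q(u)+(4/\rho+1/4)s\lambda^2 .$$
For such $u$ we therefore have
\begin{equation}\label{Q}
Q(u)\le17s\lambda^2/\rho .
\end{equation}

\noindent\textit{Global step.} It remains to show that $\widehat u=\widehat\theta-\theta_0$ has $|\widehat u|_2\le1$. From $F(\widehat\theta)\le F(\theta_0)$ and $\ell\ge0$, as in Proposition 1 of Beyhum and Portier,
\begin{equation}\label{basic}
\lambda|\widehat u|_1\le\widehat R(\theta_0)+2/A,\qquad R(\widehat\theta)-R(\theta_0)\le2/A-\lambda|\widehat u|_1+N(\widehat u).
\end{equation}
By Assumption \ref{as1}(ii), it suffices to make the last expression smaller than $\rho$.

In case (a), Markov's inequality gives $\widehat R(\theta_0)\le Ke^{n\lambda^2}$ with probability at least $1-e^{-n\lambda^2}$. Then $|\widehat u|_1\le2^k\rho/\lambda$ for some $0\le k\le Cn\lambda^2$. Apply Lemma \ref{l1} with $m=1$ and $x=\lambda/4$ at each of these radii. With probability at least $1-Ce^{-cn\lambda^2}$, we get $N(\widehat u)\le\lambda|\widehat u|_1/2+\rho/4$, which is enough.

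In case (b), $|\widehat u|_1\le b=(K+1)/\lambda$. Round the coordinates of $\widehat u$ towards zero to multiples of $b/s$. The result $\bar u$ has at most $\binom{2d+s}s\le(3ed/s)^s\le e^{3n/A^3}$ possible values, and $w=\widehat u-\bar u$ satisfies $|w|_1\vee\sqrt s|w|_2\le b$. For fixed $\bar u$, Lemma \ref{l1} shows that the supremum of $N(\bar u+w)$ over such $w$ has mean at most
$$K/\sqrt n+Cb\sqrt{\log(ed/s)/n}\le C/A .$$
Changing one observation moves this supremum by at most $2K/n$. By the bounded differences inequality, it exceeds its mean by $\rho/4$ with probability at most $e^{-cn}$. A union bound gives $N(\widehat u)\le C/A+\rho/4$ with probability at least $1-e^{-cn/2}$. Since $\lambda\le1$, the proof is complete.

\subsection{Proof of Theorem \ref{th2}}

\subsubsection{An auxiliary result}

Letting $h\to0$ in Assumption \ref{as3} gives, for $\theta,\theta'\in\V$ and $|v|_2\le1$,
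\begin{equation}\label{psi}
E\big[|\psi_\theta-\psi_{\theta'}|e^{|v^\top X|}\big]\le K|\theta-\theta'|_2^\alpha .
\end{equation}
Likewise, $|R(\theta')-R(\theta)-E[\psi_\theta X]^\top(\theta'-\theta)|\le K|\theta'-\theta|_2^{1+\alpha}$. Thus $\nabla R(\theta)=E[\psi_\theta X]$ on $\V$. Also, $\nabla R(\theta_0)=0$.

Let $\V_k=\{\theta\in\V:|\theta-\theta_0|_0\le k\}$. Define $[\theta]$ by rounding the coordinates of $\theta-\theta_0$ towards zero to multiples of $(nd)^{-4/\alpha}$. This maps $\V_k$ to a subset of $\V_k$ with at most $e^{Ck\log(nd)}$ points.

\begin{Lemma}\label{l2}
Fix a unit vector $a$. With probability at least $1-C(nd)^{-4}$, we have $\max_i|X_i|_\infty\le nd$ and
\begin{align}
|v^\top\{G-\nabla R(\theta)\}|&\le C\sqrt k\,r_n,\label{A}\\
|v^\top\{G-\nabla R(\theta)-G'+\nabla R(\theta')\}|&\le C\big(\sqrt k\,r_n|\theta-\theta'|_2^{\alpha/2}+kr_n^2\big),\label{B}
\end{align}
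for all $k\ge1$, all $\theta,\theta'\in\V_k$, $G\in\mathcal G(\theta)$ and $G'\in\mathcal G(\theta')$, and all unit $v$ with $|v|_0\le k$ or $v=a$.
\end{Lemma}
\begin{proof}
The first claim follows from sub-Gaussianity. For the others, we may take $k\le d$. By linearity in $v$, at the cost of a factor $2$, it suffices to treat $a$ and a $1/2$-net of the unit sphere of each $k$-dimensional coordinate subspace. There are at most $1+(5d)^k$ such vectors. We use \eqref{bern} with $x=Ck\log(nd)$, where $C$ is large enough for a union bound over $k$, these vectors and all pairs of rounded points.

Applied to $\psi_\theta v^\top X$ and, by \eqref{psi}, to $(\psi_\theta-\psi_{\theta'})v^\top X$, this proves \eqref{A} and \eqref{B} for rounded points with $G=G_\theta$ and $G'=G_{\theta'}$.

Now let $h=n^{-1/\alpha}$. For any $\theta\in\V_k$, both $|\theta-[\theta]|_2$ and $\max_i|X_i^\top(\theta-[\theta])|$ are smaller than $h$. Hence, for all $G\in\mathcal G(\theta)$,
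$$|v^\top(G-G_{[\theta]})|\le\frac1n\sum_i\omega_{[\theta],[\theta],h}(Z_i)|v^\top X_i|\le C\min\{\sqrt k\,r_n,\ kr_n^2\}.$$
The last step is \eqref{bern} again: by Assumption \ref{as3}, the summands have mean at most $K/n$, and we may take $\sigma^2=K/n$. Finally, rounding changes $\nabla R$ by at most $K/n$, and changes $|\theta-\theta'|_2^{\alpha/2}$ by at most $2/\sqrt n$. Both errors are absorbed in the stated bounds.
\end{proof}

Let $\Omega$ be the intersection of the event of Lemma \ref{l2} with \eqref{local}. Then $P(\Omega^c)\le C(nd)^{-4}$.

\subsubsection{Proof of (i)}

We work on $\Omega$. A minimizer of $F$ over the closure of $\V$ satisfies \eqref{Q}. It therefore lies in $\V$ and is stationary.

Let $(\tilde\theta,\tilde G)$ be any stationary pair with $\tilde\theta\in\V$. Put $u=\tilde\theta-\theta_0$, $S=J\cup\operatorname{supp}\tilde\theta$ and $k=|S|$. We bound $k$ through the stationarity equations, as in Belloni and Chernozhukov (2011). By \eqref{A}, $|(\tilde G-\nabla R(\tilde\theta))_S|_2\le C\sqrt k\lambda/A$. Since $|\tilde G_j|=\lambda$ on $S\setminus J$,
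$$\lambda\sqrt{k-s}\le K|u|_2+C\sqrt k\lambda/A,\quad\text{so}\quad\lambda\sqrt k\le2K|u|_2+2\lambda\sqrt s .$$
Stationarity also gives $\tilde G^\top u\le\lambda(|\theta_0|_1-|\tilde\theta|_1)\le\lambda\sqrt s|u|_2$. Hence
$$\rho|u|_2^2\le\nabla R(\tilde\theta)^\top u\le\big(\lambda\sqrt s+C\sqrt k\lambda/A\big)|u|_2 .$$
For $A$ large, the last two displays yield $|u|_2\le C_0\sqrt s\lambda$ and $k\le C_0s$, for an integer constant $C_0$. Thus $\tilde\theta$ belongs to the deterministic set
$$\mathcal S=\{\theta:\ |\theta-\theta_0|_0\le C_0s,\ |\theta-\theta_0|_2\le C_0\sqrt s\lambda\}\subset\V .$$

We have $1/n\le sr_n^2\le\delta^{2-\alpha}\le\delta\le1$, and $y^{\alpha/2}\le1+\sqrt y$ for $y\ge0$. Hence, for $k=2C_0s$, the right side of \eqref{B} is at most
\begin{equation}\label{B2}
C\big(\sqrt{\delta|\theta-\theta'|_2}+\delta\big).
\end{equation}
For $\theta\in\mathcal S$, write $\tau_\theta=|\theta-\tilde\theta|_2$ and $\theta(x)=\tilde\theta+x(\theta-\tilde\theta)$. The loss is absolutely continuous along this segment, and $-\tilde G$ is a subgradient of the penalty at $\tilde\theta$. By \eqref{B2} and the strong convexity of $R$,
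\begin{align}
F(\theta)-F(\tilde\theta)&\ge\int_0^1(G_{\theta(x)}-\tilde G)^\top(\theta-\tilde\theta)\,dx\notag\\
&\ge\frac\rho2\tau_\theta^2-C\tau_\theta\big(\sqrt{\delta\tau_\theta}+\delta\big)\ge\frac\rho4\tau_\theta^2-C\delta\tau_\theta .\label{growth}
\end{align}
If $\theta$ is also stationary, adding the same inequality with the roles exchanged gives $\tau_\theta\le C\delta$. The claim on solutions of \eqref{est} follows from Theorem \ref{th1}(a).

\subsubsection{Proof of (ii)}

Let $\tilde T=a^\top\{\tilde G-\nabla R(\tilde\theta)-G_{\theta_0}\}$. We approximate $\tilde T$ by two statistics that do not depend on the stationary pair. The first has a small mean and the second is concentrated.

\medskip\noindent\textit{Step 1: two approximations.}
Let $\N=\{[\theta]:\theta\in\mathcal S\}\subset\mathcal S$, so that $\log|\N|\le Cn\delta^{2-\alpha}$. For $\theta,\theta'\in\N$, define
$$L(\theta,\theta')=\frac{F(\theta)-F(\theta')}{|\theta-\theta'|_2+\delta},\qquad D(\theta)=\log\sum_{\theta'\in\N}e^{nL(\theta,\theta')/8},$$
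$$g_\theta(Z)=(\psi_\theta-\psi_{\theta_0})(Z)\,a^\top X-a^\top\nabla R(\theta),\qquad T(\theta)=\frac1n\sum_ig_\theta(Z_i).$$
Note that $D\ge0$ and $Eg_\theta(Z)=0$. For a probability $\mu$ on $\N$, we write $\mu[f]=\sum_\theta\mu(\theta)f(\theta)$. Let $\varepsilon=\delta^{1-\alpha}\le1$, let $\kappa\in(0,1]$ be chosen later, and set
$$\pi(\theta)\propto e^{-\varepsilon D(\theta)},\qquad U=\pi[T],\qquad W=\log\sum_{\theta\in\N}e^{nT(\theta)/8-\kappa D(\theta)} .$$

On $\Omega$, the point $\bar\theta=[\tilde\theta]\in\N$ satisfies $\tau_{\bar\theta}\le\delta$ and $|F(\bar\theta)-F(\tilde\theta)|\le n^{-2}\le\delta^2$. Moreover, $|\theta-\bar\theta|_2+\delta$ lies between $\tau_\theta\vee\delta$ and $\tau_\theta+2\delta$. By \eqref{growth}, $L(\bar\theta,\theta)\le C\delta$ for all $\theta\in\N$, and $L(\theta,\bar\theta)\ge\rho\tau_\theta/16$ once $\tau_\theta\ge C\delta$. Together with \eqref{B2} for $v=a$, this gives
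$$D(\bar\theta)\le Cn\delta,\qquad D(\theta)\ge n(c\tau_\theta-C\delta),\qquad|T(\theta)-\tilde T|\le C\big(\sqrt{\delta\tau_\theta}+\delta\big).$$
The entropy of $\pi$ equals $\varepsilon\pi[D]+\log\sum_\theta e^{-\varepsilon D(\theta)}$ and is at most $\log|\N|$. Hence
$$\pi[D]\le D(\bar\theta)+\varepsilon^{-1}\log|\N|\le Cn\delta .$$
To handle $W$, we bound its sum from below by the term at $\bar\theta$. We bound it from above by $|\N|$ times its largest term, using $C\sqrt{\delta\tau}-c\kappa\tau\le C'\delta/\kappa$. We conclude that, on $\Omega$,
\begin{equation}\label{approx}
\pi[\tau]\le C\delta,\qquad|U-\tilde T|\le C\delta,\qquad|8W/n-\tilde T|\le C\delta/\kappa .
\end{equation}

\noindent\textit{Step 2: deleting one observation.}
This step holds for every sample, not only on $\Omega$. Fix $i$. A superscript $-$ means that the $i$th summand is deleted from $F$ and $T$, the factor $1/n$ being kept. The symbol $E_i$ denotes integration over $Z_i$ alone.

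Call an \textit{envelope} any finite convex combination of variables $e^{|v^\top X_i|}$, $|v|_2\le1$, whose weights and directions do not depend on $Z_i$. An envelope $m$ satisfies $m\ge1$ and $E_im\le C$. Also, \eqref{psi} holds under $E_i$ with $m$ in place of the exponential. By Jensen's inequality, if $0<b\le1$ and $|f(\theta)|\le b\log m_\theta$ for all $\theta$, then
\begin{equation}\label{jensen}
\big|\log\mu[e^f]\big|\le\log\mu[e^{|f|}]\le b\log\mu[m].
\end{equation}

Since $\ell$ is $1$-Lipschitz, $n|L-L^-|(\theta,\theta')\le|v^\top X_i|$ with $v=(\theta-\theta')/(|\theta-\theta'|_2+\delta)$. Apply \eqref{jensen} with $\mu(\theta')\propto e^{nL^-(\theta,\theta')/8}$. We obtain envelopes $m_\theta$ such that
\begin{equation}\label{Dstab}
|D(\theta)-D^-(\theta)|\le\tfrac18\log m_\theta .
\end{equation}
Apply \eqref{jensen} again to the normalizing constant of $\pi$, with $\mu=\pi^-$. With the envelope $m'_\theta=(m_\theta+\pi^-[m])/2$, this gives
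$$\Big|\log\frac{\pi(\theta)}{\pi^-(\theta)}\Big|\le\frac\varepsilon8\big(\log m_\theta+\log\pi^-[m]\big)\le\frac\varepsilon4\log m'_\theta .$$
Since $y^\varepsilon-1\le\varepsilon(y-1)$ for $y\ge1$, it follows that
\begin{equation}\label{pistab}
|\pi(\theta)-\pi^-(\theta)|\le\varepsilon\sqrt{m'_\theta}\,\pi^-(\theta),\qquad\pi(\theta)\ge\pi^-(\theta)/\sqrt{m'_\theta}.
\end{equation}

\noindent\textit{Step 3: the mean of $U$.}
Let $\Gamma(\mu)=\sum_{\theta,\theta'}\mu(\theta)\mu(\theta')|\theta-\theta'|_2^\alpha\le2$. By \eqref{approx} and concavity, $\Gamma(\pi)\le C\delta^\alpha$ on $\Omega$. As $P(\Omega^c)\le C\delta$, we get $E\Gamma(\pi)\le C\delta^\alpha$. By Jensen's inequality, $E_i[(m'_\theta m'_{\theta'})^{-1/2}]\ge c$. The second part of \eqref{pistab} then gives $E_i\Gamma(\pi)\ge c\,\Gamma(\pi^-)$. Therefore $E\Gamma(\pi^-)\le C\delta^\alpha$.

The measure $\pi$ is a symmetric function of the sample, so $EU=E\sum_\theta\pi(\theta)g_\theta(Z_i)$. The same expression with $\pi^-$ vanishes, and $\pi-\pi^-$ has total mass zero. Hence
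$$EU=E\sum_{\theta,\theta'}\{\pi(\theta)-\pi^-(\theta)\}\,\pi^-(\theta')\,\{g_\theta(Z_i)-g_{\theta'}(Z_i)\}.$$
For any envelope $m$, we have $|a^\top X_i|\sqrt m\le e^{|a^\top X_i|}+m$. By \eqref{psi} and the Lipschitz property of $\nabla R$,
$$E_i\big[\sqrt m\,|g_\theta(Z_i)-g_{\theta'}(Z_i)|\big]\le C|\theta-\theta'|_2^\alpha .$$
The first part of \eqref{pistab} now yields
\begin{equation}\label{mean}
|EU|\le C\varepsilon\,E\Gamma(\pi^-)\le C\varepsilon\delta^\alpha=C\delta .
\end{equation}

\noindent\textit{Step 4: concentrating $W$ around $E[W]$.}
We have $W-W^-=\log\mu[e^f]$, where $\mu\propto e^{nT^-/8-\kappa D^-}$ does not depend on $Z_i$, and
$$f(\theta)=g_\theta(Z_i)/8-\kappa\{D(\theta)-D^-(\theta)\}.$$
Let $\varphi(x)=e^{|x|}-1-|x|$. This function is even and convex, and $\varphi(bx)\le b^2\varphi(x)\le b^2e^{|x|}$ for $|b|\le1$. With $y=\mu[e^{|f|}]$, the first inequality in \eqref{jensen} and the bound $\log y\ge\mu[|f|]$ give
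$$\varphi(W-W^-)\le y-1-\log y\le\mu[\varphi(f)].$$
Write $f(\theta)=\frac14x_1-\frac14E_ix_1+\frac12x_2$, where
$$x_1=\tfrac12(\psi_\theta-\psi_{\theta_0})(Z_i)\,a^\top X_i,\qquad x_2=-2\kappa\{D(\theta)-D^-(\theta)\}.$$
Then $\varphi(x_1)\le|\psi_\theta-\psi_{\theta_0}|(Z_i)e^{|a^\top X_i|}$, and $\varphi(x_2)\le\kappa^2m_\theta$ by \eqref{Dstab}. By convexity, \eqref{psi} and $\N\subset\mathcal S$,
$$E_i\varphi(W-W^-)\le V:=C\{(\sqrt s\lambda)^\alpha+\kappa^2\}.$$
For $|b|\le1$, we have $e^{bx}\le1+bx+b^2\varphi(x)$. Hence $E_i\exp\{b(W-E_iW)\}\le e^{b^2V}$. The $i$th increment of the Doob martingale of $W$ is $E[W-E_iW|Z_1,\dots,Z_i]$. Jensen's inequality and iteration therefore give $E\exp\{b(W-EW)\}\le e^{nb^2V}$. By Chernoff's bound, with probability at least $1-2e^{-t}$,
\begin{equation}\label{conc}
|W-EW|\le2\sqrt{nVt}+2t .
\end{equation}

\noindent\textit{Step 5: conclusion.}
For every sample, $|U|+|W|/n\le C(\sqrt d+n^{-1}\sum_i|X_i|_2)$, and the right side has $L_2$-norm at most $C\sqrt d$. By the Cauchy--Schwarz inequality, $\Omega^c$ contributes at most $C/n\le C\delta$ to $E|8W/n-U|$. Hence \eqref{approx} and \eqref{mean} give $|EW|\le Cn\delta/\kappa$. By \eqref{approx} and \eqref{conc}, with probability at least $1-Ce^{-t}$, all stationary pairs with $\tilde\theta\in\V$ satisfy
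$$|\tilde T|\le C\Big\{\frac\delta\kappa+\kappa\sqrt{\frac tn}+(\sqrt s\lambda)^{\alpha/2}\sqrt{\frac tn}+\frac tn\Big\}.$$
Take $\kappa=1\wedge\{\delta^{1/2}(n/t)^{1/4}\}$. The first two terms are then of the required order, and $t/n\le4\delta$. For the third term, put $\gamma=s\lambda r_n\in[r_n^2,1]$. Since $(1+\alpha)(2-\alpha)\ge2$,
$$(\sqrt s\lambda)^\alpha\sqrt{t/n}\le2\gamma^\alpha r_n^{1-\alpha}\le2\gamma^{(1+\alpha)/2}\le2\delta .$$
So the third term is at most $\sqrt{2\delta}\,(t/n)^{1/4}$, which proves (ii).

\subsection{Proof of Theorem \ref{th3}}

Let $u=\tilde\theta-\theta_0$ and $z=Hu-\tilde G$, so that
$$z=\{Hu-\nabla R(\tilde\theta)\}-\{\tilde G-\nabla R(\tilde\theta)-G_{\theta_0}\}-G_{\theta_0}.$$
The first term has $\ell_2$-norm at most $K|u|_2^2\le Cs\lambda^2$. For a fixed unit vector $a$, Theorem \ref{th2}(ii) with $t=4\log(nd)$ and \eqref{A} bound the other two terms in the direction $a$ by $C(\delta+r_n)$. Both $s\lambda^2$ and $\delta$ are at most $(s\lambda^2)^{1/(2-\alpha)}$.

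Take a union bound over the basis vectors and the normalized rows of $H^{-1}$. These rows have length at most $1/\rho$, so $|z|_\infty\vee|H^{-1}z|_\infty\le e_n$ for $C_*$ large. Since $|\tilde G|_\infty\le\lambda$, the first two claims follow.

Because $Hu-z=\tilde G$, the vector $u$ is the unique minimizer of the strictly convex function $w\mapsto w^\top Hw/2-z^\top w+\lambda|\theta_0+w|_1$. We apply the witness argument of Wainwright (2009) to this function. Its minimizer $w$ among vectors supported on $J$ satisfies $|H_{JJ}w_J|_\infty\le\lambda+e_n$. Hence
$$|(Hw-z)_{J^c}|_\infty\le(1-\nu)(\lambda+e_n)+e_n\le\lambda .$$
So $w$ is the unrestricted minimizer, that is, $u=w$. This gives the remaining claims.

\subsection{Proof of Theorem \ref{th4}}

Let $q(x)=x^2/\{2(1+x+x^2)\}$. This function and all its derivatives are bounded, $|q'|\le1$, $q(x)\ge c(x^2\wedge1)$, and $q'(x)=x-\frac32x^2+O(|x|^3)$ on $\R$. Let $\xi$ be uniform on $\{-1,1\}^d$ and $J=\{2,\dots,s+1\}$. We write $1_J$ for the indicator vector of $J$, $\mathbf e_1$ for the first basis vector, and $\xi_J$ for $\xi$ with its coordinates outside $J$ set to zero.

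\subsubsection{Proof of (i)}
Take $X=(1,\xi^{(2)},\dots,\xi^{(d)})$, $\theta_0=\lambda1_J$, $Y=X^\top\theta_0$ and $\ell(t,y)=q(t-y)$. The assumptions hold by Propositions \ref{p1} and \ref{p2}, with $H=I$, and $\lambda|\theta_0|_1=s\lambda^2$.

Let $(\widehat\theta,\widehat G)$ be a stationary pair for a solution of \eqref{est}, and put $u=\widehat\theta-\theta_0$. For $j\in J$, either $\widehat\theta_j=0$, so that $|u_j|=\lambda$, or $|\widehat G_j|=\lambda$. By Theorem \ref{th2}(i) and \eqref{A},
$$\sqrt s\lambda\le|u|_2+|\widehat G_J|_2\le(1+K)|u|_2+C\sqrt s\lambda/A .$$
Thus $c\sqrt s\lambda\le|u|_2\le C\sqrt s\lambda$. As $|u|_0\le Cs$, we get $|u|_\infty\ge c\lambda$.

The first coordinate of $\nabla R(\widehat\theta)$ equals $u_1-\frac32|u|_2^2+O(|u|_2^3)$. By Theorem \ref{th2}(ii) and \eqref{A}, its absolute value is at most $\lambda+C(r_n+\delta)\le C\lambda+Cs\lambda^2/A$. Hence $|u_1|\ge cs\lambda^2-C\lambda$. A suitable convex combination of the two lower bounds gives the claim.

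\subsubsection{Proof of (ii)}
\noindent\textit{The model.} Put
$$l=\log n,\qquad b=\Big(\frac s{2nl^8}\Big)^{1/(2-\alpha)},\qquad p=\frac{b^\alpha}2,\qquad\gamma=s\lambda^2 .$$
Then $ps/(nl^6)=b^2l^2$, $b\le\sqrt\gamma$ and $np\to\infty$. Moreover, $\gamma=o(b)$ because $\alpha<1$, and $\lambda=o(b)$ because $\beta>\alpha/2$.

Let $\phi$ vanish on $(-\infty,2b]$. Let its derivative be continuous, equal to $1$ on $[3b,5b]$, equal to $0$ on $[6b,\infty)$, and affine on the two remaining intervals. Let $B$ be Bernoulli$(p)$ and $\zeta$ be Rademacher, with $B,\zeta,\xi$ independent. Set
$$\theta_0=\frac{1_J}{\sqrt s},\qquad\theta_*=\theta_0-\frac{\lambda1_J}{1-p},\qquad X=(1-B)\xi+B(\mathbf e_1+l^{-3}\xi_J).$$
Let $Y$ be a real number encoding $(B,\zeta,\xi)$, and let
$$\ell(t,Y)=\big\{(1-B)q(t-X^\top\theta_0)+B\big\}+B\zeta\,\phi(t-X^\top\theta_*).$$
For large $n$, this loss is nonnegative, bounded and $1$-Lipschitz. Its last term is centred, so $R(\theta)=p+(1-p)Eq(\xi^\top(\theta-\theta_0))$. Assumptions \ref{as1} and \ref{as2} follow from Proposition \ref{p1} applied to the design $\xi$, and $H=(1-p)I$. On an interval of length $x$, the oscillation of $\phi'$ is at most $1\wedge(x/b)\le(x/b)^\alpha$. As $P(B=1)\le b^\alpha$, Assumption \ref{as3} holds with exponent $\alpha$.

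Write $\theta=\theta_*+w$ and $F(\theta)-F(\theta_*)=F_0(w)+F_1(w)$, where
$$F_1(w)=\frac1n\sum_iB_i\zeta_i\,\phi(w_1+l^{-3}\xi_{iJ}^\top w).$$
Let $\widehat w=\widehat\theta-\theta_*$, so that $\widehat w_1=\widehat\theta_1$. The statements below hold with probability tending to one. By Theorem \ref{th1}, $|\widehat w|_2\le C\sqrt\gamma$.

\medskip\noindent\textit{The term $F_0$.} The loss in braces has true risk $R$ and satisfies Assumption \ref{as3} with exponent $1$. Let $\widehat R_0$ be its empirical risk. Since $|q'(x)|\le C|x|$,
$$E|\nabla\widehat R_0(\theta_*)-\nabla R(\theta_*)|_2^2\le Cd\gamma/n\le C\gamma^2 .$$
By \eqref{B} with $k=d$ and Assumption \ref{as2}, uniformly in $|w|_2\le C\sqrt\gamma$,
$$|\nabla\widehat R_0(\theta_*+w)+\lambda1_J-(1-p)w|_2\le O_P(\gamma)+C\sqrt{\gamma|w|_2}.$$
Integrate this bound, and use Young's inequality and $\gamma=o(b)$. Since $\theta_*\ge0$, we obtain
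\begin{equation}\label{F0}
|w|_2^2/8-o_P(b^2)\le F_0(w)\le|w|_2^2+\lambda|w_1|+o_P(b^2),
\end{equation}
where the upper bound requires $(\theta_*+w)_J\ge0$.

\medskip\noindent\textit{The term $F_1$.} By the second inequality in \eqref{contr}, applied conditionally on the $B_i$,
$$E\sup_{|w|_2\le x}|F_1(w)|\le2x\sqrt{p(1+sl^{-6})/n}\le Cxbl .$$
Summing over dyadic shells gives $E\sup_{|w|_2\ge bl^2}|F_1(w)|/|w|_2^2\le C/l$. With \eqref{F0} and $F(\widehat\theta)\le F(\theta_*)$, this shows that $|\widehat w|_2\le bl^2$.

Next, use Hoeffding's inequality with a union bound over subsets, signs and a $1/2$-net of the sphere of $\R^J$. We get $\sum_{i\in I}|\xi_{iJ}^\top v|\le C(\sqrt{|I|s}+|I|\sqrt l)$ for all $I\subset\{1,\dots,n\}$ and all unit $v$. Hence, uniformly in $|w|_2\le bl^2$,
\begin{equation}\label{tail}
\frac1n\sum_i\big(l^{-3}|\xi_{iJ}^\top w|-b\big)_+\le\frac bn\max_{m\ge0}\Big\{\frac Cl\big(\sqrt{ms}+m\sqrt l\big)-m\Big\}\le\frac{bs}n=o(b^2).
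\end{equation}

\noindent\textit{Comparison.} If $|\widehat w_1|\le b$, then $|\phi(\widehat w_1+x)|\le(|x|-b)_+$ for all $x$. In that case, \eqref{F0} and \eqref{tail} give $F(\widehat\theta)-F(\theta_*)\ge-o_P(b^2)$. We now exhibit a much better point.

Let $g=(nl^3)^{-1}\sum_iB_i\zeta_i\xi_{iJ}$. Given the $B_i$, its coordinates in $J$ are independent scaled Rademacher sums. By Chebyshev's inequality, $|g|_2^2=(1+o_P(1))b^2l^2$. Also, $|g|_\infty=O_P(r_n)=o_P(s^{-1/2})$. Thus the upper bound in \eqref{F0} applies to $w^\circ=4b\,\mathbf e_1-g/l$, and $F_0(w^\circ)\le18b^2$.

Since $|\phi(4b+x)-\phi(4b)-x|\le(|x|-b)_+$, \eqref{tail} gives
$$F_1(w^\circ)=\frac{\phi(4b)}n\sum_iB_i\zeta_i-\frac{|g|_2^2}l+o_P(b^2)=-(1+o_P(1))\,b^2l ,$$
because the first term is $O_P(b/\sqrt n)=o_P(b^2)$. Hence $F(\widehat\theta)-F(\theta_*)\le-b^2l/2$, which rules out $|\widehat\theta_1|\le b$.

\section{Proof of the results of Sections \ref{sec.suff} and \ref{sec.app}}

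\subsection{Proof of Proposition \ref{p1}}
Since $x\wedge1\ge x-x^2$ for $x\ge0$,
$$R(\theta_0+u)-R(\theta_0)\ge E\big[w(X)\{(X^\top u)^2\wedge1\}\big]\ge\rho|u|_2^2-C|u|_2^4 .$$
The middle term is nondecreasing along rays, so it is at least $c(|u|_2^2\wedge1)$. Next, $\nabla^2R(\theta)=E[\bar\ell''(X^\top\theta,X)XX^\top]$. By H\"older's inequality, it is bounded and Lipschitz in operator norm. The display forces $H\succeq2\rho I$, so Assumption \ref{as2}(ii) holds for $\eta$ small.

\subsection{Proof of Proposition \ref{p2}}
It suffices to show that $E[\omega(I,Y)|X=x]\le C|I|^\alpha$ for all bounded open intervals $I$. Indeed, the left side of Assumption \ref{as3} is then at most
$$CE\big[(|X^\top(\theta-\theta')|+2h)^\alpha e^{|v^\top X|}\big]\le C(|\theta-\theta'|_2+h)^\alpha,$$
by the Cauchy--Schwarz and Jensen inequalities.

The H\"older case is immediate. In case (i), let $\mu$ be the Stieltjes measure of $q'$. Then $\omega(I,y)\le|\mu|(y-I)$, whose conditional mean is at most $K^2|I|$ by Fubini's theorem. In case (ii), $\omega((t,t'),y)$ is the left derivative at $t'$ minus the right derivative at $t$. Its conditional mean is $\bar\ell'(t',x)-\bar\ell'(t,x)\le K(t'-t)$.

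\subsection{Proof of Proposition \ref{p3}}
Here $\bar\ell(t,x)=\bar q(t-x^\top\theta_0)$. Under the first alternative, $\bar q''(t)=Eq''(\epsilon-t)$. Under the second, Fubini's theorem gives $\bar q''(t)=\int f(t+y)\mu(dy)$, where $f$ is the density of $\epsilon$ and $\mu$ is the Stieltjes measure of $q'$. In both cases, $\bar q''$ is bounded and Lipschitz. Proposition \ref{p1} with constant $w$ and Proposition \ref{p2} give Assumptions \ref{as1}--\ref{as3} with $\alpha=1$. Since $s\lambda^2=O(r_n)$ and $\|H^{-1}\|_\infty\ge c$, Theorems \ref{th2} and \ref{th3} yield \eqref{concl}.

\subsection{Proof of Proposition \ref{p4}}
The loss and its first three derivatives are bounded, so only the growth condition of Proposition \ref{p1} needs checking. We have
$$\bar\ell(x^\top\theta_0+t,x)-\bar\ell(x^\top\theta_0,x)=\{\sigma(x^\top\theta_0+t)-\sigma(x^\top\theta_0)\}^2\ge w(x)(t^2\wedge1),$$
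where $w(x)=1\{|x^\top\theta_0|\le M\}\min_{|y|\le M+1}\sigma'(y)^2$. For unit $v$, sub-Gaussianity and $|\theta_0|_2\le K$ give
$$E\big[(v^\top X)^21\{|X^\top\theta_0|>M\}\big]\le C/M^2\le\rho/2$$
for $M$ large. Hence $E[w(X)XX^\top]\succeq cI$, and we conclude as for Proposition \ref{p3}.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Asi, H., Ullman, J. and Zakynthinou, L. (2023). From robustness to privacy and back. \textit{ICML}.

Bellec, P. and Kuchibhotla, A. (2019). First order expansion of convex regularized estimators. \textit{NeurIPS}.

Bellec, P., Lecu\'e, G. and Tsybakov, A. (2018). Slope meets Lasso: improved oracle bounds and optimality. \textit{Ann. Statist.} 46.

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. \textit{Ann. Statist.} 39.

Belloni, A., Chernozhukov, V. and Kato, K. (2015). Uniform post-selection inference for least absolute deviation regression and other Z-estimation problems. \textit{Biometrika} 102.

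Beyhum, J. and Portier, F. (2022). High-dimensional nonconvex lasso-type $M$-estimators. arXiv:2204.05792.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \textit{Concentration Inequalities}. Oxford University Press.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. \textit{J. Mach. Learn. Res.} 2.

Bradic, J. and Kolar, M. (2017). Uniform inference for high-dimensional quantile regression: linear functionals and regression rank scores. arXiv:1702.06209.

Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.

Clarke, F. (1983). \textit{Optimization and Nonsmooth Analysis}. Wiley.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. \textit{STOC}.

Hopkins, S., Kamath, G., Majid, M. and Narayanan, S. (2023). Robustness implies privacy in statistical estimation. \textit{STOC}.

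Jacobson, T., Ham, D. and Sherwood, B. (2026). Global inference for high dimensional quantile regression with heterogeneity. arXiv:2610.14347.

Ledoux, M. and Talagrand, M. (1991). \textit{Probability in Banach Spaces}. Springer.

Li, Y.-H., Scarlett, J., Ravikumar, P. and Cevher, V. (2015). Sparsistency of $\ell_1$-regularized $M$-estimators. \textit{AISTATS}.

Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust $M$-estimators. \textit{Ann. Statist.} 45.

Loh, P.-L. and Wainwright, M. (2017). Support recovery without incoherence: a case for nonconvex regularization. \textit{Ann. Statist.} 45.

Lounici, K. (2008). Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. \textit{Electron. J. Stat.} 2.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. \textit{FOCS}.

Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. \textit{Ann. Statist.} 46.

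Wainwright, M. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \textit{IEEE Trans. Inform. Theory} 55.
}

\end{document}
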